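\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CT}{\texttt{ConfTr}}
\newcommand{\VR}{\texttt{VR-ConfTr}}
\newcommand{\AC}{\texttt{A-ConfTr}}

\title{Global Convergence Rates of Conformal Training\\ for Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal training (\CT) shrinks prediction sets by differentiating through a mini-batch quantile, and \VR{} reduces the variance of this gradient. We ask how many samples these methods need to find the \emph{globally} smallest sets. We study the nonconvex problem of learning the center and the scale of a prediction interval with two linear heads on arbitrary bounded features. We assume that the center is well specified, and that the noise is bounded, symmetric and unimodal with a bounded density, which may depend on the input. Consider projected SGD on $N$ samples with a fixed batch size, bounded steps and a step-weighted random iterate as output. We prove that \CT{} converges to the global optimum, and that under the best tuning its worst-case excess length has exact order $\sqrt{\log\log N/\log N}$. Variance reduction does not remove the logarithm: with any local window, the worst-case excess of \VR{} is $\Omega(\log\log N/\log N)$. Small batches are biased, and large batches need exponentially many steps to notice a small miscovered group. We then give a one-pass method with excess $O(N^{-1/3})$ and prove that this is the dimension-free minimax rate. For classification with one parameter per input--label pair, we prove qualitative counterparts of the failure and of the convergence.
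\end{abstract}

\section{Introduction}
Suppose that a response $Y$ is to be predicted from an input $X$ by a set $C(X)$. Conformal prediction thresholds a trained score at one of its quantiles, which ensures $\PP(Y\in C(X))\ge 1-\alpha$ whatever the quality of the score. The size of the set does depend on that quality. \emph{Conformal risk minimization} (CRM), as formulated by Noorani et al.~\cite{noorani}, therefore takes the size of the calibrated set as the training objective.

The standard method, \CT~\cite{stutz}, calibrates on each mini-batch and differentiates through an order statistic. Noorani et al.\ showed that the variance of this gradient does not vanish as the batch grows. Their method, \VR, averages score gradients over a window around the quantile and makes the variance vanish. These results describe one gradient at one parameter value. They leave open what training achieves:
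\begin{center}
\emph{Does conformal training find the smallest prediction sets?\\
How many samples does it use, and how many are necessary?}
\end{center}
We answer these questions for prediction intervals with a learned center and a learned scale. The length of an interval needs no smoothing, so this setting isolates the effect of the quantile gradient. The answer is that \CT{} does find the optimum, but that with a fixed batch size both methods need exponentially more samples than the problem requires.

\subsection{Contributions}
The first three results hold under Assumption~\ref{ass} (well-specified center, and bounded symmetric unimodal noise with bounded density). The first two concern the SGD scheme of Section~\ref{sec:scheme}, which has a fixed batch size, bounded steps and a randomly selected output iterate.

\textbf{Global convergence of \CT{} and its exact rate.} With the best batch size and step sizes, the worst-case excess length of \CT{} after $N$ samples is $\Theta(\sqrt{\log\log N/\log N})$ (Corollary~\ref{cor}). The input distribution is arbitrary and the scale model may be misspecified.

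\textbf{A barrier for variance reduction.} Every local plug-in estimator has worst-case excess $\Omega(\log\log N/\log N)$. This covers the $\varepsilon$-threshold and $m$-ranking estimators of \VR{} for $\varepsilon\le 1/4$ and $m\le n-\lceil\alpha n\rceil+1$, where $n$ is the calibration batch size. The exact population gradient, which these estimators approximate, can leave training at a suboptimal point forever.

\textbf{An optimal algorithm.} We introduce \emph{anchored conformal training} (\AC), which uses each sample once and has excess $O(N^{-1/3})$. No learner has a better worst-case rate over all feature dimensions (Theorem~\ref{thm:opt}).

\textbf{Classification.} With one parameter per input--label pair, the exact gradient flow of the smoothed size never adds a label to a set. From a random start it can keep about $(1-\alpha)K$ of $K$ labels when one would suffice. A mini-batch flow with perturbed calibration scores reaches the optimal ranking from every start, provided the posterior probabilities are positive and distinct (Theorem~\ref{thm:class}).

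\subsection{Related Works}
The formula for the gradient of a quantile is due to Hong~\cite{hong}. Stochastic approximation methods that search locally for a minimizer of a quantile are analyzed in~\cite{hu}. For a constant scale, our objective is that of least quantile regression~\cite{rousseeuw}.

\textbf{Guarantees for conformal training.} Besides~\cite{noorani}, the closest work is by Shi et al.~\cite{shi}. Under regularity conditions they place the gap between the mini-batch and population \emph{objective values} between $\Omega(1/n)$ and $\tilde O(n^{-1/2})$. They propose to carry the threshold across batches, and leave open the design of a provably convergent stochastic gradient method for their formulation. Bai et al.~\cite{bai}, Kiyani et al.~\cite{kiyani} and Le Bars and Humbert~\cite{lebars} prove efficiency guarantees for solutions of length minimization problems. Those guarantees presuppose that the optimization problem has been solved. Yao et al.~\cite{yao} bound the length of conformalized quantile and median regression trained by SGD, where the training loss is convex and is not the length. We know of no earlier global rate for \CT, and of no earlier superpolynomial sample lower bound for \CT{} or \VR.

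\textbf{Tools.} We use the one-dimensional case of Anderson's inequality~\cite{anderson}, the fact that decreasing densities make chance constraints convex~\cite{henrion}, and the standard analysis of stochastic saddle-point iterations~\cite{nemirovski}. Lagrangian training of prediction sets appears in~\cite{bai,kiyani}, and adding an ordinary training loss is common practice~\cite{shi}. Our contribution in Section~\ref{sec:anchor} is to show that such a loss pays for all of the nonconvexity without biasing the solution, and that the resulting rate is optimal.

\section{Problem Formulation}
Let $Y$ be real, and let $\phi$ and $\chi$ be feature maps into the unit balls of two separable Hilbert spaces. They may be frozen network features or kernel features. The parameter $\theta=(\beta,\omega)$ ranges over $\Theta=\{\|\beta\|\le1,\ \|\omega\|\le1\}$ and defines a center, a scale and a normalized residual score~\cite{lei}:
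\[
f_\beta(x)=\ip{\beta}{\phi(x)},\qquad w_\omega(x)=2+\ip{\omega}{\chi(x)}\in[1,3],\qquad R_\theta(x,y)=\frac{|y-f_\beta(x)|}{w_\omega(x)} .
\]
The conformity score in the sense of~\cite{noorani} is $-R_\theta$. Let $\tau(\theta)=\min\{t\ge0:\PP(R_\theta(X,Y)>t)\le\alpha\}$. The calibrated interval is $f_\beta(x)\pm\tau(\theta)w_\omega(x)$, and CRM minimizes its mean half-length:
\begin{equation}\tag{CRM}
L^\star=\inf_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\tau(\theta)\,W(\omega),\qquad W(\omega)=\E\,w_\omega(X).
\end{equation}

\begin{assumption}\label{ass}
$Y=f_{\beta^\star}(X)+\xi$ with $\|\beta^\star\|\le1$. Given $X=x$, the noise $\xi$ has a density $p_x$ that is even, nonincreasing on $[0,\infty)$, zero outside $[-1,1]$ and at most $B$.
\end{assumption}

The density may vary arbitrarily with $x$ and may have jumps. We fix $\alpha\in(0,1/8]$ and $B\ge500$, a range chosen to accommodate our lower-bound examples. The positive constants $c,C$ and the meaning of ``large $N$'' depend only on $\alpha$ and $B$. For a learner that knows the feature maps and returns $\hat\theta\in\Theta$ from $N$ i.i.d.\ samples, define
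\[
\mathcal E_N=\sup\big\{\E L(\hat\theta)-L^\star\big\},
\]
where the supremum is over all feature maps and distributions that satisfy Assumption~\ref{ass}.

\subsection{Conformal Training}\label{sec:scheme}
We use the plug-in gradient of~\cite[Algorithm~1]{noorani}, with no outer transform and no regularizer. Each step draws $n$ calibration examples and $n$ prediction examples. Let $R_1,\dots,R_n$ be the calibration scores, let $k=\lceil\alpha n\rceil$, and let $\hat\tau$ be the $k$-th largest score. Let $\hat W$ and $\hat\chi$ be the means of $w_\omega$ and $\chi$ on the prediction examples. The gradient estimate is
\begin{equation}\label{eq:g}
g=(g^\beta,g^\omega)=\hat W\sum_{i=1}^n a_i\nabla_\theta R_i+\hat\tau\,(0,\hat\chi).
\end{equation}
Here $(a_1,\dots,a_n)$ is a probability vector, computed from the scores by a fixed rule. Since $R_i\le3$, we have $\|g^\beta\|\le3$ and $\|g^\omega\|\le12$.

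We call a rule \emph{local} if $a_i=0$ whenever $R_i>2\hat\tau+1/4$. The following rules are local.
\begin{itemize}
\item \CT, which puts all the weight on the example with $R_i=\hat\tau$.
\item \VR{} with threshold $\varepsilon\le1/4$, which averages over $\{i:|R_i-\hat\tau|\le\varepsilon\}$.
\item \VR{} with $m$-ranking, which averages over the $m$ scores nearest to $\hat\tau$, for $m\le n-k+1$. This is local because $n-k+1$ scores lie in $[0,\hat\tau]$.
\end{itemize}

Training starts at $\theta_0=0$ and makes $T=\lfloor N/(2n)\rfloor\ge1$ projected steps $\theta_{j+1}=\Pi_\Theta(\theta_j-\gamma_jg_j)$, with deterministic $\gamma_j\in(0,1/24]$. As is customary in nonconvex optimization~\cite{ghadimi}, it returns a random iterate: $\hat\theta=\theta_J$, where $\PP(J=j)\propto\gamma_j$ for $0\le j<T$. The batch size, the rule and the steps may all be tuned to $N$, $\alpha$ and $B$.

\section{Analysis of \CT{} and \VR}\label{sec:analysis}
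\subsection{Global Convergence of \CT}
The objective is not convex. Nevertheless, each head of \CT{} moves toward a solution on average. Write $e=f_\beta-f_{\beta^\star}$ for the error of the center. Assumption~\ref{ass} is in force in Sections~\ref{sec:analysis} and~\ref{sec:anchor}, and all proofs are in the appendix.

\begin{proposition}\label{prop:center}
For \CT{} at any $\theta\in\Theta$,
\[
\E\ip{g^\beta}{\beta-\beta^\star}\ge\big(\E\,e(X)^2/16\big)^n .
\]
\end{proposition}

By symmetry and unimodality, examples of every rank pull the center in the right direction on average. A finite batch selects every population rank with positive density, and the exponent $n$ reflects how small this density can be.

For the scale, let $L_n(\omega)=W(\omega)\,\E\hat\tau$ be the mini-batch objective at $(\beta^\star,\omega)$.

\begin{proposition}\label{prop:scale}
The function $L_n$ has a minimizer $\omega_n$ in the unit ball. For \CT{} at any $(\beta^\star,\omega)\in\Theta$,
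\[
\E\ip{g^\omega}{\omega-\omega_n}\ge\tfrac13\big(L_n(\omega)-L_n(\omega_n)\big).
\]
\end{proposition}

A total variation bound joins the two propositions when both heads are trained at once.

\begin{theorem}\label{thm:upper}
If $T\ge24^2$, then \CT{} with $\gamma_j=T^{-1/2}$ satisfies
\[
\mathcal E_N\le C\big(n^{-1/2}+n\,T^{-1/(4n)}\big).
\]
\end{theorem}

\subsection{Sample-Inefficiency of Local Estimators}
The second term in Theorem~\ref{thm:upper} is small only when $T$ is exponentially large in $n$. The next theorem shows that this is a property of the method.

\begin{theorem}\label{thm:lower}
For every $n$, every local rule and every admissible choice of steps,
\[
\mathcal E_N\ge c\max\big\{n^{-1},\ N^{-1/k}\big\}.
\]
For \CT, the term $n^{-1}$ can be replaced by $n^{-1/2}$.
\end{theorem}

The two terms come from two examples, each with a single effective parameter.

\textbf{Large batches overlook small groups.} Suppose that a group of probability $q<\alpha$ starts far outside its intervals. It receives no gradient until $k$ of its members appear in one batch, which has probability at most $(3q/\alpha)^k$. The population gradient ignores the group altogether. This example does not depend on the step sizes or on which iterate is returned.

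\textbf{Small batches are biased.} In the second example the mean update is bounded away from zero near the optimum. Every zero of the mean update has excess at least $c/n$, or $c/\sqrt n$ for \CT. We use the step bound and the output rule only to turn this fact into a statement about finite runs.

\begin{corollary}\label{cor}
For large $N$, with infima over the batch size and the admissible steps,
\[
c\sqrt{\frac{\log\log N}{\log N}}\le\inf\mathcal E_N(\CT)\le C\sqrt{\frac{\log\log N}{\log N}},
\qquad
\inf_{\text{local rules}}\ \inf\mathcal E_N\ge c\,\frac{\log\log N}{\log N}.
\]
\end{corollary}

In terms of samples, a worst-case excess $\delta$ costs \CT{} $\exp(\Theta(\delta^{-2}\log(1/\delta)))$, and it costs any local rule $\exp(\Omega(\delta^{-1}\log(1/\delta)))$. This is consistent with the variance bound of~\cite{noorani}. A large batch does estimate the population gradient well, but that gradient carries no information about examples far from the threshold.

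\section{Anchored Conformal Training}\label{sec:anchor}
\subsection{Proposed Algorithm: \AC}
We keep the $\varepsilon$-window of \VR{} and make two changes. First, the threshold becomes a variable that persists between steps, so there is no batch quantile to bias the solution. Second, a squared loss anchors the center, so every example contributes a gradient. Set
\[
t_0=\frac1{8B},\qquad\Lambda=\frac{24}{\alpha t_0},\qquad M=\frac{4(1+16B)}{t_0^2},\qquad\varepsilon=N^{-1/3}.
\]
We merge the threshold $t$ and the scale into $z=(t,\zeta)$, which ranges over the convex set $\mathcal Z=\{t_0\le t\le2,\ \|\zeta\|\le t\}$. The half-width is
\[
v_z(x)=2t+\ip{\zeta}{\chi(x)}=t\,w_{\zeta/t}(x)\in[t_0,6].
\]
With the ramp $H(s)=\min\{1,\max\{0,s/\varepsilon\}\}$, define
\[
\ell(\beta,z,\lambda;x,y)=v_z(x)+\lambda\Big(1-\alpha-H\big(v_z(x)-|y-f_\beta(x)|\big)\Big)+\Lambda M\big(y-f_\beta(x)\big)^2 .
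\]
The middle term has a nonzero gradient in $(\beta,z)$ only when $y$ is within $\varepsilon$ of an endpoint.

\begin{algorithm}[h]
\caption{\AC}
\begin{algorithmic}[1]
\STATE start from $\beta=0$, $z=(1,0)$, $\lambda=0$
\FOR{each of the $N$ examples $(x,y)$}
\STATE record $(\beta,z)$, and evaluate the gradient of $\ell(\beta,z,\lambda;x,y)$
\STATE $(\beta,z)\gets$ projection of $(\beta,z)-\sqrt{\varepsilon/N}\,\nabla_{\beta,z}\ell$ onto $\{\|\beta\|\le1\}\times\mathcal Z$
\STATE $\lambda\gets$ projection of $\lambda+N^{-1/2}\,\partial_\lambda\ell$ onto $[0,\Lambda]$
\ENDFOR
\STATE return $\hat\theta=(\bar\beta,\bar\zeta/\bar t)$, where $(\bar\beta,\bar t,\bar\zeta)$ is the average of the recorded iterates
\end{algorithmic}
\end{algorithm}

\subsection{Sample-Efficiency of \AC}
\begin{theorem}\label{thm:opt}
For large $N$:
\begin{itemize}
\item[(i)] \AC{} satisfies $\mathcal E_N\le CN^{-1/3}$;
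\item[(ii)] every learner, whatever its running time, satisfies $\mathcal E_N\ge cN^{-1/3}$.
\end{itemize}
\end{theorem}

Conditional coverage is concave in the two endpoints as long as the interval contains the mode. Concavity can therefore fail only where the center is wrong by a constant, and there the squared loss pays for the failure. Its weight need not vanish, because it is minimized by the same center as the length. What remains is a smoothing error $\varepsilon$ and a stochastic error $(\varepsilon N)^{-1/2}$. Thus $\Theta(\delta^{-3})$ samples are necessary and sufficient for worst-case excess $\delta$.

\section{Classification}\label{sec:class}
We now turn to the smoothed classification objective of~\cite{stutz,noorani}, in the most expressive model. Let $X$ be uniform on $m$ points, with $K$ labels. Each pair $i=(x,y)$ has a posterior probability $p_i=\PP(Y=y\mid X=x)$ and its own conformity score $\theta_i$. Put $Z=(X,Y)$ and, in this section, $\tau(\theta)=\inf\{t:\PP(\theta_Z\le t)\ge\alpha\}$. The prediction sets consist of the pairs with $\theta_i\ge\tau(\theta)$. With the sigmoid $\sigma$ at unit temperature and target size zero, consider
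\[
\mathcal L(\theta)=\frac1m\sum_i\sigma\big(\theta_i-\tau(\theta)\big),\qquad
\mathcal L_n(\theta)=\frac1m\sum_i\E\,\sigma(\theta_i-\tilde\tau).
\]
Here $\tilde\tau$ is the $k$-th smallest of $n$ i.i.d.\ copies of $\theta_Z$, each perturbed by independent standard logistic noise. This is smoothing by perturbation~\cite{berthet}, at the temperature of the size loss.

The quantile $\tau$ has kinks at ties. By an \emph{exact gradient flow} of $\mathcal L$ we mean a locally absolutely continuous path that satisfies, at almost every time,
\begin{equation}\label{eq:flow}
\dot\theta_i=-d_i+a_i\sum_jd_j,\qquad d_i=\sigma'(\theta_i-\tau)/m,
\end{equation}
where $a$ is a probability vector supported on $\{i:\theta_i=\tau\}$.

\begin{theorem}\label{thm:class}
(i) Along an exact gradient flow of $\mathcal L$, no label ever enters a prediction set. Suppose in addition that $p_i\ge\alpha/(2K)$ for all $i$, and that the initial scores are i.i.d.\ from a continuous law. Then, as $m\to\infty$ with $K$ fixed, the mean set size tends to $(1-\alpha)K$ in probability, uniformly in time.

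(ii) Suppose that the $p_i$ are positive and distinct. For every $n$ and every initialization, the gradient flow of $\mathcal L_n$ orders the $\theta_i$ exactly as the $p_i$ after a finite time.
\end{theorem}

Part (i) allows each input to have a label of probability $1-\alpha$, in which case sets of size one would suffice. In part (ii), every threshold set is eventually a superlevel set of the posterior, so it is the smallest set with its coverage~\cite{sadinle}. The flow in (ii) is reminiscent of the sorting flows of Brockett~\cite{brockett}.

\section{Concluding Remarks and Future Directions}
In the interval model of Assumption~\ref{ass}, conformal training reaches the global optimum. With a fixed batch size and a local estimator, however, its worst-case rate is at best logarithmic, while the problem admits the rate $N^{-1/3}$. The two obstacles are the bias of the batch quantile and the absence of gradient from badly miscovered examples. Reducing variance within a local window removes neither.

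Our lower bound does not cover growing batches or pretrained centers, and its small-batch part is proved only for the stated output rule. The classification results give no rates and concern a saturated model with discrete inputs. Rates for softmax layers, skewed noise and trained features remain open. We have not evaluated \AC{} empirically, and its constants were chosen to keep the proof short.

\appendix
\section{Proofs for Section~\ref{sec:analysis}}
\textbf{Preliminaries.} Let $G_x(s)=2\int_0^sp_x$ for $s\in\mathbb R$. This function is odd. On $[0,\infty)$ it is the conditional distribution function of $|\xi|$, it is concave, and $\min\{s,1\}\le G_x(s)\le2Bs$. For $v\ge0$ and a real number $e$, conditionally on $X=x$,
\begin{equation}\label{eq:basic}
\PP(|\xi-e|\le v)=\tfrac12\big[G_x(v-e)+G_x(v+e)\big],\qquad
d_{\rm TV}(\xi-e,\xi)=G_x(|e|/2)\le B|e| .
\end{equation}
The first quantity is largest at $e=0$, because $p_x(v+|e|)\le p_x(v-|e|)$. Hence $L^\star=\inf_\omega L(\beta^\star,\omega)$.

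At a given $\theta$, write $R=R_\theta(X,Y)$, $S(t)=\PP(R>t)$ and $Q(u)=\min\{t\ge0:S(t)\le u\}$. Since $S$ is continuous, $U=S(R)$ is uniform and $R=Q(U)$ almost surely. \CT{} selects an example when exactly $k-1$ others have a larger score. The law of the selected example therefore has density $b(U)$ with respect to the law of $(X,Y)$, where
\[
b(u)=n\tbinom{n-1}{k-1}u^{k-1}(1-u)^{n-k}
\]
is the $\mathrm{Beta}(k,n-k+1)$ density. We write $U_{(k)}$ for a variable with this law, so that $\hat\tau$ is distributed as $Q(U_{(k)})$.

Finally, let $z_{j+1}=\Pi(z_j-\gamma g_j)$ be projected steps on a closed convex set that contains $z$. Expanding $\|z_{j+1}-z\|^2$ and summing gives
\begin{equation}\label{eq:sgd}
\frac1T\sum_{j<T}\ip{g_j}{z_j-z}\le\frac{\|z_0-z\|^2}{2\gamma T}+\frac\gamma{2T}\sum_{j<T}\|g_j\|^2 .
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\rho=B\,\E|e(X)|$. Then
\[
L(\beta,\omega)\le L(\beta^\star,\omega)+9\rho/\alpha,\qquad|L_n(\omega)-L(\beta^\star,\omega)|\le3/(\alpha\sqrt n).
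\]
\end{lemma}
\begin{proof}
At $(\beta^\star,\omega)$ the function $S(t)=1-\E\,G_X(tw_\omega(X))$ is convex. So $Q$ is convex and nonincreasing, with values in $[0,1]$. Comparing slopes with the chord over $[0,\alpha]$ gives $|Q(u)-Q(\alpha)|\le|u-\alpha|/\alpha$.

By~\eqref{eq:basic}, replacing $\beta^\star$ by $\beta$ raises $S$ by at most $\rho$. If $\rho<\alpha$, then $\tau(\beta,\omega)\le Q(\alpha-\rho)\le Q(\alpha)+\rho/\alpha$. If $\rho\ge\alpha$, use $\tau\le3$. Since $W\le3$, the first claim follows.

The mean of $U_{(k)}$ is within $1/(n+1)$ of $\alpha$, and its standard deviation is at most $1/(2\sqrt n)$. Hence $\E|U_{(k)}-\alpha|\le n^{-1/2}$, which gives the second claim.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:center}}
Write $w=w_\omega(X)$. We have $\ip{\nabla_\beta R}{\beta-\beta^\star}=\operatorname{sign}(e-\xi)\,e/w$. The two halves of the batch are independent. Integrating over $v=|e-\xi|$ therefore gives
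\[
\E\ip{g^\beta}{\beta-\beta^\star}=\int\frac{2W}{w}\,b\big(S(v/w)\big)\,d\nu,\qquad
d\nu=\frac{|e|}2\big[p_x(v-|e|)-p_x(v+|e|)\big]\,dv\,dP_X(x),
\]
with $v$ ranging over $[0,\infty)$. The measure $\nu$ is nonnegative. Because $|e|\le2$, it is bounded above by the law of $(X,|e-\xi|)$, whose density is $p_x(v-|e|)+p_x(v+|e|)$. Its total mass is
\[
\mu=\tfrac12\E\big[|e|\,G_X(|e|)\big]\ge\tfrac14\E e^2 .
\]
Since $U$ is uniform, $\nu$ gives mass at least $\mu/2$ to $\{\mu/4\le U\le1-\mu/4\}$. On this event $b(U)\ge(\mu/4)^{n-1}$. As $W/w\ge1/3$, the integral is at least $\frac23\cdot\frac\mu2(\mu/4)^{n-1}\ge(\mu/4)^n$. \qed

\subsection*{Proof of Proposition~\ref{prop:scale}}
Weak convergence of $\omega$ implies bounded pointwise convergence of $w_\omega$, and hence convergence of $L_n$. The unit ball is weakly sequentially compact, so $\omega_n$ exists.

Let primes denote quantities at $(\beta^\star,\omega_n)$, and put $\bar Q=\E\hat\tau=\E[b(U)R]$. From $\nabla_\omega R=-R\chi/w$ and~\eqref{eq:g},
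\begin{equation}\label{eq:inner}
\E\ip{g^\omega}{\omega-\omega_n}=W\,\E\Big[b(U)R\,\frac{w'-w}{w}\Big]+\bar Q(W-W')
=W\,\E\Big[b(U)R\,\frac{w'}w\Big]-\bar QW' .
\end{equation}
Fix $t$ with $0<S(t)<1$, and let $t'=Q'(S(t))>0$. By concavity,
\[
G_X(t'w')\le G_X(tw)+2p_X(tw)(t'w'-tw).
\]
Both $G_X(t'w')$ and $G_X(tw)$ have mean $1-S(t)$. Hence $t'\,\E[p_X(tw)w']\ge t\,\E[p_X(tw)w]$. The conditional density of $R$ given $X$ is $2wp_X(tw)$, so this says that $\E[w'/w\mid R]\ge R/Q'(U)$ almost surely. By Cauchy--Schwarz,
\[
\E\Big[b(U)R\,\frac{w'}w\Big]\ge\E\Big[\frac{b(U)R^2}{Q'(U)}\Big]\ge\frac{\bar Q^2}{\E[b(U)Q'(U)]}=\frac{\bar Q^2}{\bar Q'} .
\]
Thus~\eqref{eq:inner} is at least $(\bar Q/\bar Q')(L_n(\omega)-L_n(\omega_n))$. The second factor is nonnegative, and $\bar Q\ge\bar Q'/3$ because $w\le3w'$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}
The projection acts on $\beta$ and $\omega$ separately. Let $e_J$ and $\rho_J$ refer to the output iterate. Inequality~\eqref{eq:sgd} for $\beta$, Proposition~\ref{prop:center} and Jensen's inequality give $(\E\,e_J(X)^2/16)^n\le5/\sqrt T$. Hence
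\[
\E\rho_J\le9B\,T^{-1/(4n)} .
\]
The vector $g^\omega$ depends on the calibration examples only through their inputs and absolute residuals. By~\eqref{eq:basic}, replacing $\beta$ by $\beta^\star$ changes the joint law of these by at most $n\rho$ in total variation. Since $|\ip{g^\omega}{\omega-\omega_n}|\le24$, the mean of this inner product changes by at most $48n\rho$. Inequality~\eqref{eq:sgd} for $\omega$ and Proposition~\ref{prop:scale} now give
\[
\E L_n(\omega_J)-L_n(\omega_n)\le3\big(73\,T^{-1/2}+48n\,\E\rho_J\big).
\]
By Lemma~\ref{lem:approx}, $\E L(\theta_J)-L^\star$ exceeds the left side by at most $9\E\rho_J/\alpha+6/(\alpha\sqrt n)$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
\textbf{Step 1: a small group.} Let $X\in\{0,1\}$ with $\PP(X=1)=q\le\alpha/3$. Take $\phi(x)=x$, $\chi=0$, $\beta^\star=1$, and $\xi$ uniform on $[-1/8,1/8]$. Then $L^\star=(1-\alpha)/8$. For $|\beta|\le3/8$, the residuals of group $1$ are at least $1/2$, so all coverage comes from group $0$ and
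\begin{equation}\label{eq:plateau}
L(\theta)=\frac{1-\alpha}{8(1-q)}\ge L^\star+\frac q{10}.
\end{equation}
In particular, the population gradient vanishes near the starting point.

At $\beta=0$, the scores are at most $1/16$ in group $0$ and at least $7/16$ in group $1$. Suppose that fewer than $k$ calibration examples come from group $1$. Then $2\hat\tau+1/4\le6/16$, so a local rule uses only group $0$, and $g^\beta=0$. The complementary event has probability at most $\binom nkq^k\le(3q/\alpha)^k$. Take $q=(\alpha/3)N^{-1/k}$. There are at most $N/2$ steps, so with probability at least $1/2$ we have $\beta_j=0$ for all $j$. Hence $\mathcal E_N\ge q/20$.

Let $\Gamma=\sum_j\gamma_j$. If $\Gamma<1/8$, then $|\beta_j|\le3/8$ throughout, and~\eqref{eq:plateau} with $q=\alpha/3$ proves the whole theorem. From now on assume $\Gamma\ge1/8$.

\textbf{Step 2: two problems with the same sharp minimum.} Take $\phi=0$, and let $X$ take the values $+1,-1,0$ with probabilities $7/16,7/16,1/8$. For a sign $\varsigma$, put $\chi(\pm1)=\pm1$ and $\chi(0)=\varsigma$. Let $\kappa=16\alpha/7\le2/7$. Given $X=\pm1$, let $|\xi|$ have density $2-\kappa$ on $[0,1/2]$ and $\kappa$ on $(1/2,1]$, and call its distribution function $G$. Given $X=0$, let $|\xi|$ be uniform on $[0,10^{-3}]$. Assumption~\ref{ass} holds, and at $\omega=0$ we have $\tau=1/4$ and $L=1/2$.

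For general $\omega$, the groups $\pm1$ have half-widths $v+d$ and $v-d$ in some order, where $v=2\tau$ and $d=\tau|\omega|$. Coverage $1-\alpha$ requires $G(v+d)+G(v-d)\ge2G(1/2)$. Both $\kappa$ and $2-\kappa$ are supergradients of $G$ at $1/2$, so
\[
\kappa(v+d-\tfrac12)+(2-\kappa)(v-d-\tfrac12)\ge0,\qquad\text{that is,}\qquad v\ge\tfrac12+(1-\kappa)d .
\]
Thus $\tau\ge1/4$, and for either sign $\varsigma$,
\begin{equation}\label{eq:sharp}
L\ge v-d/8\ge\tfrac12+d/2\ge\tfrac12+|\omega|/8 .
\end{equation}

\textbf{Step 3: one of them has a drift at the optimum.} Let $\hat\eta=-\sum_ia_iR_i\chi(X_i)/w_\omega(X_i)$. The mean update is
\[
D_\varsigma(\omega)=\E g^\omega=(2+\varsigma\omega/8)\,\E\hat\eta+(\varsigma/8)\,\E\hat\tau .
\]
At $\omega=0$, the inputs, scores and weights have the same law for both signs. Therefore
\[
D_+(0)-D_-(0)=\tfrac14\E\hat\tau-2\,\E\sum_{i:X_i=0}a_iR_i\ge\tfrac14\E\hat\tau-10^{-3}.
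\]
We have $\E U_{(k)}=k/(n+1)\le1/2$, so $\PP(U_{(k)}\le3/4)\ge1/3$. Also $S(1/32)\ge(7/8)^2>3/4$. Hence $\E\hat\tau\ge1/96$. Put $\delta_0=4\cdot10^{-4}$. We can then fix a sign for which $D=D_\varsigma$ satisfies $|D(0)|\ge2\delta_0$.

\textbf{Step 4: the drift persists nearby.} Let $A_n=n$ for a general rule and $A_n=\sqrt n$ for \CT. We claim that
\begin{equation}\label{eq:lip}
|D(\omega)-D(0)|\le CA_n|\omega| .
\end{equation}
Moving from $0$ to $\omega$ changes each score, and hence $\hat\tau$, by at most $|\omega|/2$. Since $|\hat\eta|\le1$, it suffices to bound the change in $\E\hat\eta$.

For $w\ge w'$, monotonicity of the noise density shows that the density of $|\xi|/w$ is at most $w/w'$ times that of $|\xi|/w'$. Their total variation distance is thus at most $1-w'/w$. So the law of $(X_i,R_i)_{i\le n}$ changes by at most $n|\omega|/2$. For fixed values of these pairs, $\hat\eta$ changes by at most $|\omega|/2$. This proves~\eqref{eq:lip} for a general rule.

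For \CT, $\E\hat\eta=-\E[b(U_\omega)R_\omega\chi/w_\omega]$, where subscripts indicate the parameter. The density of $R_0$ is at most $4B$ and $|R_\omega-R_0|\le|\omega|/2$, so $|U_\omega-U_0|\le4B|\omega|$. Since $U_0$ is uniform and $b$ is unimodal,
\[
\E|b(U_\omega)-b(U_0)|\le8B|\omega|\int_0^1|b'|\le16B|\omega|\max b .
\]
A log-concave density is bounded by the reciprocal of its standard deviation, so $\max b\le C\sqrt n$. The factor $R_\omega\chi/w_\omega$ is bounded and Lipschitz in $\omega$. This proves~\eqref{eq:lip} for \CT.

\textbf{Step 5: the iterates leave the optimum.} By~\eqref{eq:lip}, there is $r=c/A_n\le\delta_0/48$ such that $|D(\omega)-D(0)|\le\delta_0$ for $|\omega|\le r$. Let $y_j=-\omega_j\operatorname{sign}D(0)$. If $|\omega_j|\le r$, the projection is inactive because $12\gamma_j\le1/2$, so the conditional mean of $y_{j+1}-y_j$ is at least $\delta_0\gamma_j$. Otherwise it is at least $-12\gamma_j$. Put $F=\PP(|\omega_J|>r)$ and $\Gamma_j=\sum_{i<j}\gamma_i$. Summing gives
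\[
\E y_j\ge\delta_0\Gamma_j-13\Gamma F .
\]
Moreover, $\E\Gamma_J=(\Gamma^2-\sum_j\gamma_j^2)/(2\Gamma)\ge(\Gamma-1/24)/2\ge\Gamma/3$. Using $\Gamma\ge1/8$ once more,
\[
\delta_0\Gamma/3-13\Gamma F\le\E y_J\le r+F\le\delta_0\Gamma/6+8\Gamma F .
\]
Hence $F\ge\delta_0/126$. By~\eqref{eq:sharp}, the expected excess is at least $Fr/8\ge c/A_n$. \qed

\subsection*{Proof of Corollary~\ref{cor}}
For the upper bound, take $n=\lfloor\log N/(8\log\log N)\rfloor$ in Theorem~\ref{thm:upper}. For large $N$ we have $T\ge N^{7/8}$, so $nT^{-1/(4n)}\le(\log N)^{-3/4}$.

For the lower bounds, use the first term of Theorem~\ref{thm:lower} if $n\le4\log N/(\alpha\log\log N)$. Otherwise $k\ge\alpha n$ gives $N^{-1/k}\ge(\log N)^{-1/4}$, which exceeds both claimed rates for large $N$. \qed

\section{Proofs for Sections~\ref{sec:anchor} and~\ref{sec:class}}
\subsection*{Proof of Theorem~\ref{thm:opt}(i)}
Take $N$ so large that $\varepsilon\le t_0/2$.

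\textbf{Step 1: approximate concavity.} For $v\ge\varepsilon$, identity~\eqref{eq:basic} gives the smoothed conditional coverage
\[
\Psi_x(e,v)=\E\big[H(v-|\xi-e|)\mid X=x\big]=\frac1{2\varepsilon}\int_0^\varepsilon\big[G_x(v-s-e)+G_x(v-s+e)\big]\,ds .
\]
It is at most the true conditional coverage, and its partial derivatives are bounded by $2B$. Define $\tilde\Psi_x$ by the same integral, with $G_x(s)$ replaced by $2Bs$ for $s<0$. The modified $G_x$ is concave on $\mathbb R$ and lies below $G_x$. Hence $\tilde\Psi_x$ is concave and $\tilde\Psi_x\le\Psi_x$. For $|e|\le2$ and $v,v^\circ\in[t_0,6]$, we claim that
\begin{align}
\Psi_x(e,v)&\le\tilde\Psi_x(e,v)+Me^2,\label{eq:c1}\\
\Psi_x(0,v^\circ)&\le\Psi_x(e,v)+\ip{\nabla\Psi_x(e,v)}{(-e,v^\circ-v)}+Me^2.\label{eq:c2}
\end{align}
If $|e|<t_0/2$, the two functions agree near $(e,v)$ and at $(0,v^\circ)$, so both inequalities hold without the last term. If $|e|\ge t_0/2$, then $Me^2\ge1+16B$. This suffices, because $\Psi_x-\tilde\Psi_x\le2B$, $\Psi_x\in[0,1]$, and the inner product is at most $2B(2+6)$ in absolute value.

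\textbf{Step 2: the comparator.} Fix any $\|\omega'\|\le1$ and let $t'=\tau(\beta^\star,\omega')\le1$. From $7/8\le1-\alpha=\E\,G_X(t'w_{\omega'})\le6Bt'$ we get $t'\ge t_0$. Thus $z^\circ=(t'+\varepsilon/2,\,t'\omega')$ lies in $\mathcal Z$. Its half-width $v^\circ=t'w_{\omega'}+\varepsilon$ satisfies
\[
V^\circ:=\E v^\circ=L(\beta^\star,\omega')+\varepsilon,\qquad\E\,\Psi_X(0,v^\circ)\ge1-\alpha .
\]

\textbf{Step 3: regret.} Let $\E_X$ denote expectation over a fresh input. For the $j$-th iterate put
\[
V_j=\E_Xv_j,\qquad u_j=1-\alpha-\E_X\Psi_X(e_j,v_j),\qquad s_j=\E_Xe_j^2,
\]
and let bars denote averages over $j$. The loss $\ell$ is Lipschitz and almost surely differentiable at the iterate, so its gradient is unbiased. By~\eqref{eq:c2}, $\E[\xi\mid X]=0$ and $0\le\lambda_j\le\Lambda$, the conditional mean of $\ip{\nabla_{\beta,z}\ell}{(\beta_j-\beta^\star,z_j-z^\circ)}$ is at least
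\[
V_j-V^\circ+\lambda_j(u_j-Ms_j)+2\Lambda Ms_j\ \ge\ V_j-V^\circ+\lambda_ju_j+\Lambda Ms_j .
\]
The gradient of the ramp term has norm at most $C/\varepsilon$ and is nonzero with probability at most $2B\varepsilon$. So $\E\|\nabla_{\beta,z}\ell\|^2\le C/\varepsilon$, and~\eqref{eq:sgd} gives
\[
\E\big[\bar V+\overline{\lambda u}+\Lambda M\bar s\big]\le V^\circ+C(\varepsilon N)^{-1/2}.
\]
The dual gradients $\hat u_j=\partial_\lambda\ell$ lie in $[-1,1]$ and have conditional means $u_j$. Applying~\eqref{eq:sgd} to $\lambda$, with the comparators $0$ and $\Lambda$, gives on every path
\[
\frac1N\sum_j\lambda_j\hat u_j\ge\Lambda\Big(\frac1N\sum_j\hat u_j\Big)_+-CN^{-1/2}.
\]
Martingale differences are orthogonal, so $\E|N^{-1}\sum_j(\hat u_j-u_j)|\le N^{-1/2}$. Altogether,
\begin{equation}\label{eq:regret}
\E\big[\bar V+\Lambda\big((\bar u)_++M\bar s\big)\big]\le V^\circ+C(\varepsilon N)^{-1/2}.
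\end{equation}

\textbf{Step 4: calibration.} The averaged iterate has center error $\bar e$ and half-width $\bar v$. Let $\Delta=(1-\alpha-\E_X\tilde\Psi_X(\bar e,\bar v))_+$. Jensen's inequality and~\eqref{eq:c1} give $\Delta\le(\bar u)_++M\bar s$.

The function $h\mapsto\E_X\tilde\Psi_X(\bar e,(1+h)\bar v)$ is concave. It is at least $1-\alpha-\Delta$ at $h=0$, and it equals $1$ at $h_0=4/t_0$. It is therefore at least $1-\alpha$ at $h=h_0\Delta/(\alpha+\Delta)$. The true coverage is no smaller, so $\tau(\hat\theta)\le(1+h)\bar t$ and
\[
L(\hat\theta)\le(1+h)\bar V\le\bar V+6h_0\Delta/\alpha=\bar V+\Lambda\Delta .
\]
By~\eqref{eq:regret}, $\E L(\hat\theta)\le L(\beta^\star,\omega')+\varepsilon+C(\varepsilon N)^{-1/2}$. Take the infimum over $\omega'$ and use $\varepsilon=N^{-1/3}$. \qed

\subsection*{Proof of Theorem~\ref{thm:opt}(ii)}
We use Assouad's method. Let $d=\lceil(4N)^{2/3}\rceil$ and $h=d^{-1/2}$. Let $X$ be uniform on $d$ points with orthonormal features $\phi$, let $\chi=0$, and draw $\beta^\star$ uniformly from $\{\pm h\}^d$. The noise density $p$ equals $1-\alpha$ on $[-1/2,1/2]$ and $\alpha$ on the rest of $[-1,1]$.

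Flipping one coordinate of $\beta^\star$ changes the law of one example by at most $2h/d$ in total variation, by~\eqref{eq:basic}. It changes the law of the sample by at most $2Nd^{-3/2}\le1/2$. So any learner mistakes each sign with probability at least $1/4$, and then $|e|\ge h$ at the corresponding input.

Let $I(x)$ be the learner's calibrated interval, and let $I^\star(x)$ be the interval $f_{\beta^\star}(x)\pm1/2$. Both have marginal coverage $1-\alpha$, and $L^\star\le1/2$. Therefore
\[
L(\hat\theta)-\tfrac12=\E_X\int(1_I-1_{I^\star})(y)\big(\tfrac12-p(y-f_{\beta^\star}(X))\big)\,dy
\ge\tfrac38\,\E_X|I\triangle I^\star|\ge\tfrac38\,\E_X\min\{2|e|,1\}.
\]
The mean of the right side is at least $3h/32\ge cN^{-1/3}$. \qed

\subsection*{Proof of Theorem~\ref{thm:class}}
\textbf{Part (i).} The quantile is Lipschitz in $\theta$, so it is locally absolutely continuous along the flow. Two such functions have the same derivative almost everywhere on the set where they coincide. Hence, at almost every time, $\dot\theta_i=\dot\tau$ for all $i$ in the nonempty set $A=\{i:\theta_i=\tau\}$. Summing~\eqref{eq:flow} over $A$ gives
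\[
|A|\,\dot\tau=\sum_{j\notin A}d_j\ge0 .
\]
A score below $\tau$ has derivative $-d_i<0$, so it stays below $\tau$. Thus the sets can only shrink.

The initial scores are almost surely distinct, and each pair has probability at most $1/m$. So the initial coverage is at most $1-\alpha+1/m$. Coverage never falls below $1-\alpha$, and each pair has probability at least $\alpha/(2Km)$. Hence at most $2K/\alpha$ pairs are ever removed, and the mean size falls by at most $2K/(\alpha m)$.

It remains to compute the initial size. It depends only on the order of the scores, so we may take them uniform on $[0,1]$. For each $t\in[0,1]$, both $\sum_i(p_i/m)1\{\theta_i\le t\}$ and $(mK)^{-1}\sum_i1\{\theta_i\le t\}$ have mean $t$ and variance at most $1/m$. Both are monotone in $t$. So, in probability, $\tau\to\alpha$ and the mean size tends to $(1-\alpha)K$.

\textbf{Part (ii).} A perturbed score has distribution function $F(t)=\sum_j(p_j/m)\,\sigma(t-\theta_j)$, and $\PP(\tilde\tau\le t)=\int_0^{F(t)}b$. Hence
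\[
\mathcal L_n(\theta)=\frac1m\sum_i\int\sigma'(t-\theta_i)\int_0^{F(t)}b(u)\,du\,dt .
\]
Differentiating and integrating by parts, we find that the gradient flow is
\[
\dot\theta_i=\sum_jc_{ij}(p_i-p_j),\qquad c_{ij}=\frac1{m^2}\int b(F(t))\,\sigma'(t-\theta_i)\,\sigma'(t-\theta_j)\,dt>0 .
\]
If $\theta_i=\theta_l$ and $p_i>p_l$, then $\dot\theta_i-\dot\theta_l=(p_i-p_l)\sum_jc_{ij}>0$. So two scores meet at most once, and their order is eventually constant.

The function $\mathcal L_n$ is bounded, and its gradient is bounded and Lipschitz. Hence $\dot\theta\to0$. Since $\sum_ip_i\dot\theta_i=\sum_{i<j}c_{ij}(p_i-p_j)^2$, every $c_{ij}$ with $i\ne j$ tends to zero. The factor $b(F(t))$ is bounded above. Because all $p_i$ are positive, it is also bounded away from zero on $[\min_i\theta_i-1,\max_i\theta_i+1]$, uniformly in $\theta$. As $\sigma'(s)\asymp\exp(-|s|)$, we obtain
\begin{equation}\label{eq:cij}
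c_{ij}\asymp(1+|\theta_i-\theta_j|)\exp(-|\theta_i-\theta_j|),
\end{equation}
with constants independent of $\theta$. So all gaps between scores tend to infinity.

Relabel the pairs so that eventually $\theta_1<\theta_2<\cdots$. By~\eqref{eq:cij}, the terms of $\dot\theta_i$ with $j>i$ are eventually dominated by the term $j=i+1$, and those with $j<i$ by the term $j=i-1$. Suppose that the $p_i$ are not increasing, and take a maximal run $p_i>p_{i+1}>\dots>p_l$ with $i<l$. Then $p_i$ is larger than each of its neighbors, and $p_l$ is smaller than each of its neighbors. So eventually $\dot\theta_i>0>\dot\theta_l$, which contradicts $\theta_l-\theta_i\to\infty$. \qed

\end{document}
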